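# Conditional Superexponential Time Lower Bounds for Maximizing Determinants under Partition Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Nikolov and Singh [NS16] showed that the largest principal minor of a positive semidefinite matrix, taken over the bases of a partition matroid of rank $r$, can be estimated within a factor $e^r$ in polynomial time. We ask how much time is needed to lower the base $e$. Assuming the Exponential Time Hypothesis (ETH), we show that for every $c<e$ there is a $\gamma>0$ such that no deterministic algorithm achieves the factor $c^r$ in time $2^{r^{1+\gamma}}$ times a polynomial in the input length. Assuming randomized Gap-ETH, we show that every base $c<2$ requires time $2^{\Omega(r^2)}$.

Both bounds hold for matrices of rank $r$. For such matrices, exhaustive search over a net achieves any fixed base $c>1$ in time $2^{O(r^2)}$ times a polynomial, so the second bound is tight. The reductions store a superlinear number of bits in one basis, and use skew-symmetry to make its determinant large when these bits are consistent.

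## 1 Introduction

An instance of the *maximum determinant problem under partition constraints* consists of a rational positive semidefinite (PSD) $n\times n$ matrix $L$ of rank $d$, a partition $[n]=P_1\cup\dots\cup P_k$, and integers $b_1,\dots,b_k$ with sum $r$. A basis is a set $B$ with $|B\cap P_i|=b_i$ for all $i$, and $\mathrm{OPT}$ is the largest value of $\det(L_{B,B})$ over bases. If $L$ is the Gram matrix of $n$ vectors, the objective is the squared volume spanned by the selected ones. The problem models MAP inference for determinantal point processes, maximum entropy sampling, and the search for large simplices [KT12, Nik15, NS16].

An algorithm is an *$\alpha$-estimation* if it outputs a number between $\mathrm{OPT}/\alpha$ and $\mathrm{OPT}$. The geometric concave program of Nikolov and Singh has integrality gap at most $r^r/r!$, and so gives an $e^r$-estimation in polynomial time. In applications $r$ is often much smaller than $n$, and one might gladly spend time $2^{O(r)}$ or $r^{O(r)}$ on a better guarantee. For example, one could try to discard all but $\mathrm{poly}(r)$ vectors and solve the rest by enumeration. We show that, under ETH, no deterministic algorithm of this kind improves the base.

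We use two standard hypotheses.

* **ETH** [IP01, IPZ01]. For some $\delta_0>0$, no deterministic algorithm decides satisfiability of 3CNF formulas with $m$ clauses in time $O(2^{\delta_0m})$.
* **Randomized Gap-ETH** [Din16, MR17]. For some $\delta_0,\varepsilon_0>0$ and some $\Delta_0$, no bounded-error algorithm running in time $O(2^{\delta_0m})$ distinguishes satisfiable formulas with $m$ clauses from formulas in which every assignment violates at least $\varepsilon_0m$ clauses. Here each clause has three distinct variables, and each variable occurs in at most $\Delta_0$ clauses. This is the usual bounded-occurrence form of the hypothesis.

### 1.1 Our Results and Techniques

Call an instance *square* if $d=r$ and all $b_i=1$. The task is then to choose one vector from each of $r$ subsets of $\mathbb R^r$, so as to maximize $\det(M)^2$ for the matrix $M$ with these rows. We write poly for an arbitrary polynomial in the input length.

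**Theorem 1.1** *Assume ETH. For every $1<c<e$ there is a $\gamma>0$ such that no deterministic $c^r$-estimation runs in time $2^{r^{1+\gamma}}\cdot\mathrm{poly}$, even on square instances with $n\le2^{\sqrt r}$.*

For bases below 2 we determine the right power of $r$.

**Theorem 1.2** *Assume randomized Gap-ETH. For every $1<c<2$ there is a $\delta>0$ such that no randomized $c^r$-estimation runs in time $2^{\delta r^2}\cdot\mathrm{poly}$ or $n^{\delta r}\cdot\mathrm{poly}$, even on square instances. With $c=6/5$, the same holds for a single cardinality constraint $|B|=r$ and $d=r$.*

The matching upper bound is a routine net argument, given in Appendix A.

**Proposition 1.3** *For every $0<\varepsilon<1$, a basis of value at least $(1-\varepsilon)^{2r}\,\mathrm{OPT}$ can be found deterministically in time $(3/\varepsilon)^{dr}\cdot\mathrm{poly}$.*

For $d=r$, the time needed for a $c^r$-estimation is therefore as follows, up to polynomial factors.

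| Base | Upper bound | Lower bound |
|---|---|---|
| $c\ge e$ | polynomial [NS16] | |
| $2\le c<e$ | $2^{O(r^2)}$ | $2^{r^{1+\gamma(c)}}$ (ETH) |
| $1<c<2$ | $2^{O(r^2)}$ | $2^{\Omega(r^2)}$ (randomized Gap-ETH) |

We note two consequences. The first concerns preprocessing. Suppose a deterministic polynomial time algorithm always selects $n'$ elements that contain a basis of value at least $c^{-r}\mathrm{OPT}$. Enumeration over these elements takes $(n')^r$ steps. Under the respective hypotheses, it follows that $n'$ cannot be bounded by $2^{r^\gamma}$ when $c<e$, or by $2^{\delta r}$ when $c<2$.

The second concerns simplices. The largest simplex on the points $0,v_1,\dots,v_n\in\mathbb R^d$ has volume between $1/d!$ and $(d+1)/d!$ times the largest absolute determinant of $d$ of the vectors. Hence, under randomized Gap-ETH, estimating its volume within $1.09^d$ requires time $2^{\Omega(d^2)}$.

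**Techniques.** A reduction that spends one dimension per constraint cannot give a lower bound beyond $2^{O(r)}$. We need each selected vector to carry many bits, and we need a single determinant to check all of them.

For Theorem 1.2, row $i$ encodes an assignment to $\Theta(r)$ out of $\Theta(r^2)$ variables. Its $j$-th entry is a random sign, determined by the values of the variables that rows $i$ and $j$ share. We arrange that the off-diagonal part of the matrix is skew-symmetric when the assignments agree, and has essentially independent entries when they do not. With the right constant on the diagonal, the two squared determinants differ by a factor close to $2^r$.

To reach the base $e$, the consistent solution should be almost orthogonal. We use products of many matrices $I+\theta A_t$, where $\theta$ is small and $A_t$ is skew-symmetric with $r^{\Omega(1)}$ nonzero entries per row. A row of such a product depends only on a small neighborhood in a graph, yet it acts as a fingerprint of a long label. This reduction is deterministic. In its analysis we insert random signs into a fixed solution and bound the expected log-determinant by an interpolation, which produces the constant $e$. We then show that the signs hardly affect the bound, because no short cycle can detect them.

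### 1.2 More Related Work

Nikolov [Nik15] obtained the factor $e^{r+o(r)}$ for a cardinality constraint. The approach of [NS16] was extended to all matroids, with factor $e^{2r}$, in [AO17, SV17, AOV18]. Polynomial time algorithms that find a basis within $e^{O(r)}$ of the optimum with high probability are recent. See [BX26, SV26] for partition matroids and [BLSX26, Lad26] for general matroids. Lower bounds for estimation also apply to finding a basis.

The strongest earlier inapproximability results that we know of give NP-hardness of the factor $c^r$ for some constant $c>1$ [Kou06, ÇM13, DEFM15]. The closest work on running time is by Ohsaka [Ohs22]. He proved that the exact problem is W[1]-hard when parameterized by $d$. For unbounded $d$, he ruled out fixed-parameter approximation within $2^{c'\sqrt r}$, for some $c'>0$, under the Parameterized Inapproximability Hypothesis. He also gave an additive approximation for matrices with bounded diagonal in time $\varepsilon^{-d^2}d^{O(d^3)}n^{O(1)}$. We know of no earlier superexponential lower bound for a factor $c^r$ when $d=r$.

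Several of our ingredients are borrowed. Representing consistent Label Cover labels by orthogonal vectors is the idea of Çivril and Magdon-Ismail [ÇM13]. Handing out random sets of about $\sqrt m$ clauses and variables is the birthday repetition of [AIM14], and Manurangsi [Man20] used related constructions for tight bounds under Gap-ETH. We analyze our version by dependent random choice [FS11]. Computing the expected squared determinant of a randomly signed matrix as a permanent goes back to Godsil and Gutman [GG81]. Turning codewords into nearly orthogonal vectors is familiar from quantum fingerprinting [BCWW01]. The interpolation in Section 3.3 is a replacement argument in the style of Lindeberg.

## 2 A Simpler Case: Bases Below 2

This section proves Theorem 1.2. Logarithms are natural throughout. We use McDiarmid's inequality [McD89]: suppose $f$ is a function of $N$ independent variables, each of which can change it by at most $b$. Then $f\ge\mathbb Ef+u$ and $f\le \mathbb Ef-u$ each have probability at most $\exp(-2u^2/(Nb^2))$.

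### 2.1 A Dense Agreement Problem

Let $Y_1,\dots,Y_r$ be sets of Boolean variables, and let $\mathcal L_i\subseteq\{0,1\}^{Y_i}$. A *labeling* is a choice of $x_i\in\mathcal L_i$ for every $i$. The ordered pair $(i,j)$ *agrees* if $x_i$ and $x_j$ coincide on $Y_i\cap Y_j$.

**Lemma 2.1** *Fix $0<\eta<1$. From a formula with $m$ clauses as in Gap-ETH, one can construct such a system with $r=\Theta(\sqrt m)$ in randomized time $2^{O(r)}$. With probability $1-o(1)$, all $|Y_i|\le\eta r$ and the following hold.*

*(a) If the formula is satisfiable, then in some labeling all pairs agree.*

*(b) If every assignment violates at least $\varepsilon_0m$ clauses, then in every labeling fewer than $\eta r^2$ pairs agree.*

**Proof:** Put $\zeta=\varepsilon_0/4$ and $\beta=\zeta\eta^3/2$. Choose a constant $t$ with $3(1-\eta/2)^t+(1-\beta)^t\le\zeta$, and let $k=\lfloor\varepsilon_0\sqrt m/(3\Delta_0)\rfloor$. Every clause and every variable independently picks a sequence of $t$ independent uniform *types* from $[k]$.

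The variable set of a type $p$ consists of the variables that picked $p$ and the variables of the clauses that picked $p$. Its labels are the assignments to this set that satisfy those clauses. There are at most $3m$ variables, so by the Chernoff bound all these sets have size at most $12tm/k=O(k)$ with probability $1-o(1)$. We abort otherwise. The system consists of the same constant number of copies of each type, large enough that the total number $r$ satisfies $12tm/k\le\eta r$. Part (a) is clear.

For (b), first fix a relation $H\subseteq[k]^2$ with $|H|\ge\eta k^2$, and write $H(p)=\{q:(p,q)\in H\}$. Call a triple in $[k]^3$ *poor* if it lies in $H(p)^3$ for fewer than $\beta k$ values of $p$. For uniform $p$,
$$\mathbb E\left[|H(p)|^3-\zeta^{-1}\,\#\{\text{poor triples in }H(p)^3\}\right]\ge(\eta^3-\beta/\zeta)k^3=\eta^3k^3/2 .$$
So we can fix a set $R_H$ of at least $\eta k/2$ types such that at most a $\zeta$ fraction of $R_H^3$ is poor.

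For a variable $y$, let $q(y)$ be the first type in its sequence that lies in $R_H$. Say that $H$ *certifies* a clause on $y_1,y_2,y_3$ if all three $q(y_i)$ exist and lie in $H(p)$ for some type $p$ picked by the clause. Given that they exist, the $q(y_i)$ are independent and uniform in $R_H$. So a clause is uncertified with probability at most
$$3(1-\eta/2)^t+\zeta+(1-\beta)^t\le\varepsilon_0/2.$$
Each of the at most $4m$ sequences affects at most $\Delta_0$ clauses. By McDiarmid's inequality, the probability that $\varepsilon_0m$ or more clauses are uncertified is at most $\exp(-\varepsilon_0^2m/(8\Delta_0^2))$. There are at most $2^{k^2}$ relations $H$. Thus, with probability $1-o(1)$, each of them leaves fewer than $\varepsilon_0m$ clauses uncertified.

Now suppose that some labeling has at least $\eta r^2$ agreeing pairs. For each type $p$ choose two copies $i(p),i'(p)$ independently and uniformly. Let $H$ consist of the pairs $(p,q)$ for which $(i(p),i'(q))$ agrees. Its expected size is at least $\eta k^2$, so we can fix a choice with $|H|\ge\eta k^2$. Whenever $q(y)$ exists, give $y$ its value in the label of $i'(q(y))$. On a certified clause, this assignment coincides with the label of a copy of a type that the clause picked. Hence it satisfies every certified clause, a contradiction. $\square$

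If some $\mathcal L_i$ is empty, the formula is unsatisfiable. We assume from now on that this does not happen.

### 2.2 The Vectors

Fix a constant $a>0$ and let $a_r=\lfloor a\sqrt r\rfloor/\sqrt r$. For every $i<j$ and every $\sigma\in\{0,1\}^{Y_i\cap Y_j}$, draw an independent uniform sign $g_{ij}(\sigma)$, and set $g_{ji}=-g_{ij}$. The part $P_i$ contains one vector $v_{i,x}\in\mathbb R^r$ for each $x\in\mathcal L_i$, defined by
$$v_{i,x}(i)=a_r,\qquad v_{i,x}(j)=\frac{g_{ij}(x|_{Y_i\cap Y_j})}{\sqrt r}\quad(j\ne i).$$
The Gram matrix is rational, and bases correspond to labelings.

We use Wigner's theorem in the following form [Tao12, Thm. 2.4.2]. Let an $r\times r$ Hermitian matrix have zero diagonal and i.i.d. entries of mean zero and variance one above the diagonal. Then the distribution of its eigenvalues, divided by $\sqrt r$, converges weakly in probability to the semicircle law $\mu_{\rm sc}$ on $[-2,2]$.

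**Lemma 2.2** *Define $\rho>1$ by $\rho-1/\rho=a$. If in some labeling all pairs agree, then with probability $1-o(1)$ over the signs,*
$$\mathrm{OPT}\ge\exp\big((2\log\rho-\rho^{-2}-o(1))\,r\big).$$

**Proof:** The matrix of this labeling is $M=a_rI+W/\sqrt r$, where $W$ is skew-symmetric with independent signs above the diagonal. So $\det(M)^2=\prod_j(a_r^2+\lambda_j^2)$, where the $\lambda_j$ are the eigenvalues of the Hermitian matrix $\sqrt{-1}\,W/\sqrt r$. The function $\log(a^2+\lambda^2)$ is continuous and bounded below, and $a_r\to a$. By Wigner's theorem it suffices to check that
$$\int\log(a^2+\lambda^2)\,d\mu_{\rm sc}(\lambda)=2\log\rho-\rho^{-2}.$$
Both sides have derivative $\sqrt{a^2+4}-a=2/\rho$ in $a$, and both equal $2\log a+o(1)$ as $a\to\infty$. $\square$

### 2.3 Bounding All Bases

Fix a small constant $\tau>0$, and use $\eta=\tau^4$ in Lemma 2.1. For $S\subseteq[r]$, let $M_S$ consist of the rows of $M$ indexed by $S$, and define
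$$F_S(M)=\det(\tau I+M_SM_S^{\mathsf T}).$$
Let $M^\circ$ have diagonal $a_r$ and fully independent uniform entries $\pm1/\sqrt r$ off the diagonal.

**Lemma 2.3** *We have*
$$\mathbb EF_{[r]}(M^\circ)\le\frac{r!}{r^r}\,e^{(a^2+2\sqrt\tau)r}.\tag{1}$$
*If $a=2$, then for every $S$ we also have*
$$\mathbb EF_S(M^\circ)\le(r+1)(4/3)^r(3+\tau)^{|S|}.\tag{2}$$

**Proof:** Let $s=|S|$. By the Cauchy–Binet formula,
$$F_S(M^\circ)=\sum_{S'\subseteq S}\tau^{s-|S'|}\sum_{|S''|=|S'|}\det(M^\circ_{S',S''})^2.$$
Distinct terms of a determinant use distinct sets of signs, so they are uncorrelated. The expectation is therefore a sum over injections from subsets of $S$ into $[r]$. An injection that fixes $f$ points and moves $k$ points contributes at most $\tau^{s-f-k}a^{2f}r^{-k}$.

Once the fixed and moved points are chosen, there are at most $k!\binom{r-f}k\le k!(1+z)^{r-f}z^{-k}$ such injections, for any $z>0$. Put $u=\tau+a^2/(1+z)$. Summing over the fixed points by the binomial theorem gives
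$$\mathbb EF_S(M^\circ)\le(1+z)^ru^s\sum_{k=0}^s\frac{s!}{(s-k)!}\,(rzu)^{-k}.$$
For $s=r$ the last sum is at most $r!\,e^{rzu}(rzu)^{-r}$. The bound becomes $\frac{r!}{r^r}(1+1/z)^re^{rzu}$, and $z=\tau^{-1/2}$ gives (1). For (2), take $z=1/3$. Then $u=3+\tau$ and $zu\ge1$, so each term of the sum is at most 1. $\square$

**Lemma 2.4** *Suppose that all $|Y_i|\le\eta r$ and that every labeling has fewer than $\eta r^2$ agreeing pairs. Then with probability $1-o(1)$ over the signs, the matrix $M$ of every labeling satisfies*
$$F_S(M)\le2e^{4\sqrt\tau\,r}\,\mathbb EF_S(M^\circ)\qquad\text{for all }S\subseteq[r].$$

**Proof:** Fix a labeling and a set $S$. The off-diagonal entries of $M$ are independent, except that $M_{ji}=-M_{ij}$ for agreeing pairs. Resampling at most $\eta r^2$ entries therefore turns $M$ into a copy of $M^\circ$.

Let $\mathcal A$ be the set of outcomes of $M^\circ$ on which $F_S$ is at most twice its mean. Let $\phi$ be the Hamming distance from $M^\circ$ to $\mathcal A$. Since $\Pr[\phi=0]\ge1/2$, McDiarmid's inequality gives $\mathbb E\phi\le r$, and then $\Pr[\phi>r+\tau^2r^2]\le e^{-2\eta r^2}$. There are at most $2^{\eta r^2+r}$ choices of a labeling and a set. So with probability $1-o(1)$, for all of these choices, $M$ is within $3\tau^2r^2$ sign changes of $\mathcal A$. Its Frobenius distance from $\mathcal A$ is then at most $4\tau\sqrt r$.

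The gradient of $\log F_S$ with respect to $M_S$ is $2(\tau I+M_SM_S^{\mathsf T})^{-1}M_S$. Its singular values have the form $2\lambda/(\tau+\lambda^2)\le\tau^{-1/2}$. Hence $\log F_S$ is $\sqrt{r/\tau}$-Lipschitz in the Frobenius norm, and the lemma follows. $\square$

**Proof of Theorem 1.2:** Take $a=1/\sqrt2$, so that $\rho=\sqrt2$. By the preceding lemmas, with probability $1-o(1)$,
$$\tfrac1r\log\mathrm{OPT}\ge\log2-\tfrac12-o(1)\qquad\text{or}\qquad\tfrac1r\log\mathrm{OPT}\le-\tfrac12+6\sqrt\tau+o(1),$$
according to whether the formula is satisfiable or far from satisfiable. If $6\sqrt\tau<\log(2/c)$, a $c^r$-estimation distinguishes the two cases. (If the vectors do not span $\mathbb R^r$, then $\mathrm{OPT}=0$ and no estimation is needed.) The instance has $n\le2^r$ vectors, is built in time $2^{O(r)}$, and satisfies $r^2=O(m)$. For small enough $\delta$, either running time in the theorem contradicts Gap-ETH.

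For the cardinality constraint, take $a=2$ and allow any $r$ of the vectors to be selected. Now $\rho=1+\sqrt2$ and $\rho^2e^{-1/\rho^2}>4.9$, so $\mathrm{OPT}\ge4.9^r$ in the satisfiable case.

For the other case, note that two vectors of the same part differ in each coordinate independently, with probability $0$ or $1/2$. Their squared distance therefore exceeds 3 with probability at most $e^{-r/8}$. There are at most $r4^{\eta r}$ such pairs, so for small $\tau$ all these squared distances are at most 3 with probability $1-o(1)$.

Given any $r$ vectors, let $S$ be the set of parts they meet. Choose one of the given vectors from each of these parts, and extend this choice to a labeling with matrix $M$. Each of the other given vectors is within distance $\sqrt3$ of a chosen one. By (2) and Lemma 2.4, the squared determinant of the $r$ vectors is at most
$$3^{r-|S|}F_S(M)\le2(r+1)e^{4\sqrt\tau\,r}(4+2\tau)^r.$$
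This is below $4.05^r$ for small $\tau$ and large $r$. Since $4.9/4.05>6/5$, we conclude as before. $\square$

## 3 General Bases Below $e$

We now prove Theorem 1.1, starting from the almost linear size two-query PCP of Moshkovitz and Raz.

**Theorem 3.1** [MR10] *For every $\varepsilon>0$ there are a finite alphabet $\Sigma$ and an integer $\Delta$ such that the following holds. A 3CNF formula with $m$ clauses can be transformed in polynomial time into a system of binary constraints over $\Sigma$, on a simple $\Delta$-regular bipartite graph with $N=m^{1+o(1)}$ variables. If the formula is satisfiable, so is the system. Otherwise no assignment satisfies more than an $\varepsilon$ fraction of the constraints.*

Appendix B recalls the standard steps that make the graph regular and simple.

Let $\kappa\le1/2$ be the reciprocal of an integer, with $e^{1-8\kappa}>c$. Set
$$\tau=\kappa^2,\qquad\theta=\kappa^3,\qquad T=\theta^{-3},$$
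and apply Theorem 3.1 with $\varepsilon=\theta^2$. We need two more parameters. The first is a constant $\ell\ge8T$, which bounds the length of the cycles we control and is fixed in Section 3.4. The second is a growing integer $D$, which is a perfect square and a multiple of $\Delta$. It will be so small a power of $N$ that every quantity written as $D^{O(1)}$ is at most $N^{1/4}$. Implied constants may depend on $\kappa$ and $\ell$. A *label* is now an element of $\mathcal X=\Sigma^{TD/\Delta}$.

### 3.1 Almost Orthogonal Fingerprints

For skew-symmetric matrices $A_1,\dots,A_T$, define
$$\Phi(A_1,\dots,A_T)=(1+\theta^2)^{-T/2}(I+\theta A_1)\cdots(I+\theta A_T).$$
We think of $A_t$ as a weighted graph, called *layer $t$*. An entry of $\Phi$ is a sum over *monotone paths*. These are the walks that use at most one edge of each layer, in increasing order of layers. The empty path has squared weight $(1+\theta^2)^{-T}\le\theta$.

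**Lemma 3.2** *If each $A_t$ is $p\times p$, with $\|A_t\|_F^2\ge(1-\theta^2)p$ and $\operatorname{tr}A_t^4\le4p$, then $\det(\Phi)^2\ge e^{-3\theta p}$.*

**Proof:** Since $\log(1+x)\ge x-x^2/2$ for $x\ge0$,
$$\log\big(\det(I+\theta A_t)^2\big)=\log\det(I+\theta^2A_t^{\mathsf T}A_t)\ge\theta^2p-3\theta^4p.$$
The normalization costs at most $\theta^2p$ per layer, and $T\theta^4=\theta$. $\square$

Let $Q$ be a bipartite graph with $D^{O(1)}$ vertices and girth greater than $\ell$ that is a disjoint union of $TD^2$ perfect matchings. Such a graph is explicit. For every odd $k\ge3$ and prime $p$, Lazebnik and Ustimenko [LU95] construct a $p$-regular bipartite graph on $2p^k$ vertices with girth at least $k+5$. We take $TD^2\le p\le2TD^2$ and keep $TD^2$ disjoint perfect matchings. Index them by $(t,\nu)\in[T]\times[D^2]$, where $t$ is the layer.

We call the vertices of $Q$ *hubs*. Let $\mathbb A=\mathbb F_2^{2/\theta}$, let $\mathbb G=(\mathbb A^2)^T$, and let $K=|\mathbb G|$, which is a constant. A *position* is a pair $(y,g)$ of a hub $y$ and an element $g\in\mathbb G$. Let $s=D^{O(1)}$ be the number of positions.

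Fix a code $h:\mathcal X^K\to\mathbb A^{D^2}$ in which the words of distinct messages agree in at most $\theta D^2$ coordinates. A random word has larger agreement with a given word with probability at most $2^{D^2}|\mathbb A|^{-\theta D^2}=2^{-D^2}$. Since there are only $2^{O(D)}$ messages, greedy search finds such a code in time $2^{O(D^2)}$.

Now let $x\in\mathcal X^s$ give a label to each position, and let $x_y\in\mathcal X^K$ list the labels at the hub $y$. Consider an edge $yz$ of the matching $(t,\nu)$, with $y$ on the left. Its *shift* $\sigma\in\mathbb G$ has $t$-th component $(h(x_y)_\nu,h(x_z)_\nu)$, and all its other components are zero. For each such edge and each $g\in\mathbb G$, the $s\times s$ matrix $C_t(x)$ has the entry $1/D$ in row $(y,g)$ and column $(z,g+\sigma)$, and $-1/D$ in the transposed place. Its other entries are zero. Put
$$W(x)=\Phi(C_1(x),\dots,C_T(x)).$$
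For a position $j$ and a label $\xi$, let $\mathcal W_j(\xi)$ be the set of $j$-th rows of the matrices $W(x)$, over all $x$ that give $j$ the label $\xi$.

**Lemma 3.3** *(a) For every $x$ we have $\det(W(x))^2\ge e^{-3\theta s}$.*

*(b) Every $w\in\mathcal W_j(\xi)$ is a unit vector. It has one nonzero entry for each monotone path of $Q$ starting at the hub of $j$. If the path has $k$ edges, this entry has absolute value at most $D^{-k}$ and lies in a position of the last hub of the path.*

*(c) If $\xi\ne\xi'$, $w\in\mathcal W_j(\xi)$ and $w'\in\mathcal W_j(\xi')$, then $|\langle w,w'\rangle|\le2\theta$.*

**Proof:** The graph of $C_t(x)$ is a covering graph of layer $t$ of $Q$. It is therefore $D^2$-regular and has no 4-cycles. So $\|C_t(x)\|_F^2=s$ and $\operatorname{tr}C_t(x)^4\le2s$, and Lemma 3.2 gives (a).

Let $y$ be the hub of $j$. Each monotone path from $y$ has exactly one lift starting at $j$. Distinct monotone paths end at distinct hubs, since the girth exceeds $2T$. A path with $k$ edges thus gives an entry $\pm(\theta/D)^k(1+\theta^2)^{-T/2}$, whose sign does not depend on $x$. The squares of these entries sum to 1, which proves (b).

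These squares define a probability distribution on paths. Let $w,w'$ come from $x,x'$. Then $\langle w,w'\rangle$ is the probability that the two lifts of a random path end in the same position. The path is empty with probability at most $\theta$. Otherwise, let its first edge lie in the matching $(t,\nu)$, and note that $\nu$ is uniform. No other edge of the path changes the $t$-th component of $\mathbb G$. So the lifts can end together only if $h(x_y)_\nu=h(x'_y)_\nu$. As $x_y\ne x'_y$, this has probability at most $\theta$. $\square$

### 3.2 The Vectors

We will group vertices of a graph without creating short cycles. The following lemma is proved in Appendix B.

**Lemma 3.4** *Let $G$ be a graph of maximum degree $D^{O(1)}$ whose vertices are split into at most $T$ classes of equal size, and let $b\le D^{O(1)}$. In polynomial time one can find disjoint groups, each with $b$ vertices from every class, that cover all but $D^{O(1)}$ vertices and have the following property. If a set of at most $\ell$ edges between covered vertices has even total degree in every group, then it has even degree at every vertex.*

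Apply the lemma to $T$ disjoint copies of the constraint graph, with the copies as classes and $b=D/\Delta$. Delete the uncovered variables and contract each group to a *node*. A label in $\mathcal X$ is thus an assignment to the variables of a node. Apply the lemma again to the graph on the nodes, with one class and $b=s$. Call the new groups *blocks*, and delete the uncovered nodes.

Let $\Gamma$ be the graph on the remaining nodes, and let $r$ be their number. Its layer $t$ consists of the edges from the $t$-th copy. We have $r=N\Delta/D-D^{O(1)}$. Each layer has maximum degree at most $D$ and has at least $rD/2-D^{O(1)}$ edges. Lemma 3.4 gives two properties.

* **(G1)** In a cycle of $\Gamma$ of length at most $\ell$, consecutive edges share a variable. The cycle therefore comes from a cycle in one copy of the constraint graph. In particular, $\Gamma$ has no loops or parallel edges.
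* **(G2)** A set of at most $\ell$ edges of $\Gamma$ with even total degree in every block has even degree at every node. In particular, distinct nodes of a block are at distance greater than $\ell$.

Orient $\Gamma$ arbitrarily. Let $A_t$ be the skew-symmetric adjacency matrix of layer $t$, with nonzero entries $\pm1/\sqrt D$, and let
$$U=\Phi(A_1,\dots,A_T).$$
Distinct monotone paths from a node end at distinct nodes. Otherwise their symmetric difference would contain a cycle with at most two edges from each layer, contradicting (G1). It follows that
$$p_{ij}:=U_{ij}^2=(\Pi_1\cdots\Pi_T)_{ij},\qquad\text{where}\quad\Pi_t=\frac{I+\theta^2A_t\circ A_t}{1+\theta^2}\tag{3}$$
and $\circ$ is the entrywise product. Each $\Pi_t$ has row and column sums at most 1, and so does any product of them.

Let $S_i$ be the support of row $i$ of $U$. A *view* of the node $i$ is a choice of labels $\xi_{ij}\in\mathcal X$, for $j\in S_i$, that satisfies every constraint of $\Gamma$ with both ends in $S_i$. Identify the nodes of each block with the $s$ positions. Then $\mathcal W_j(\xi)$ becomes a set of vectors in $\mathbb R^r$, supported on the block of $j$. The parts of our instance are
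$$P_i=\Big\{\sum_{j\in S_i}U_{ij}w_{ij}\;:\;(\xi_{ij})_{j\in S_i}\text{ is a view of }i,\ \ w_{ij}\in\mathcal W_j(\xi_{ij})\Big\}.$$
These vectors are rational. Since $|S_i|\le(D+1)^T$ and $|\mathcal X^s|=2^{D^{O(1)}}$, each part has size $2^{D^{O(1)}}$ and can be listed in time $2^{D^{O(1)}}N^{O(1)}$. If some node has no view, the formula is unsatisfiable and we stop.

**Lemma 3.5** *If the formula is satisfiable, then $\mathrm{OPT}\ge e^{-6\theta r}$.*

**Proof:** Use a satisfying assignment in every copy. This labels all nodes and gives every node a view. Let $W$ be the block diagonal matrix whose blocks are the matrices $W(x)$ for these labels. Then row $i$ of $UW$ belongs to $P_i$, and $\det(W)^2\ge e^{-3\theta r}$ by Lemma 3.3.

For large $N$ we have $\|A_t\|_F^2\ge(1-\theta^2)r$. By (G1), at most $2D^2+D\Delta^2$ closed walks of length 4 in layer $t$ start at any given node. So $\operatorname{tr}A_t^4\le4r$, and Lemma 3.2 gives $\det(U)^2\ge e^{-3\theta r}$. $\square$

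### 3.3 Bounding a Basis with Random Signs

Assume from now on that the formula is unsatisfiable. Fix any basis, together with views $\xi_{ij}$ and vectors $w_{ij}$ that produce it. Let $Z_j$ be the $r\times r$ matrix whose $i$-th row is $U_{ij}w_{ij}$ if $j\in S_i$, and zero otherwise. The matrix of the basis is $M=\sum_jZ_j$.

The matrix $Z_jZ_j^{\mathsf T}$ has trace $\sum_ip_{ij}\le1$. In the solution of Lemma 3.5 it has rank one. We show that here its trace is typically spread over many small eigenvalues.

**Lemma 3.6** *We have $\sum_j\|Z_jZ_j^{\mathsf T}\|_F^2\le5\theta r$.*

**Proof:** Call a label $\xi$ *popular* at $j$ if $\sum_{i:\,\xi_{ij}=\xi}p_{ij}>\theta$. A node has at most $1/\theta$ popular labels. For a node $k$ and a layer $t$, consider the layer-$t$ edges $kj$ whose constraint is satisfied by a given label of $k$ together with some popular label of $j$. Let $n_{kt}$ be the largest number of such edges, over all labels of $k$.

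Fix $t$. Let $f$ give each node $k$ a label attaining $n_{kt}$, and let $f'$ give each node a uniformly random popular label, if it has one. Extend both arbitrarily to assignments of the $t$-th copy. In expectation, at least $\theta\sum_kn_{kt}$ directed edges are satisfied by $f$ at the tail and $f'$ at the head. The constraint graph is bipartite, so $f$ on one side and $f'$ on the other form a single assignment. Each of the two directions therefore contributes at most $\theta^2N\Delta/2$ edges. Hence
$$\sum_kn_{kt}\le\theta N\Delta\le2\theta rD.$$

Consider a monotone path from $i$ whose last edge is $kj$, in layer $t$. Its squared weight is $(\Pi_1\cdots\Pi_{t-1})_{ik}\,\alpha_t/D$, where $\alpha_t=\theta^2(1+\theta^2)^{-(T-t+1)}$ and $\sum_t\alpha_t\le1$. The set $S_i$ contains $k$ and all its neighbors in layer $t$. The view of $i$ satisfies the constraints between them, so it gives popular labels to at most $n_{kt}$ of these neighbors. Summing over $i$, and counting empty paths separately, we get
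$$\sum_{i,j:\ \xi_{ij}\text{ popular at }j}p_{ij}\le\theta r+\sum_t\frac{\alpha_t}D\sum_kn_{kt}\le3\theta r.$$

The quantity to be bounded is $\sum_{j,i,i'}p_{ij}p_{i'j}\langle w_{ij},w_{i'j}\rangle^2$. Terms in which $\xi_{ij}$ is popular contribute at most $3\theta r$. Terms in which $\xi_{ij}=\xi_{i'j}$ is not popular contribute at most $\theta r$. By Lemma 3.3(c), the remaining terms contribute at most $4\theta^2r\le\theta r$. $\square$

For a PSD matrix $H$, let $\Psi(H)=\log\det(\tau I+H)$. For $\omega\in\{\pm1\}^r$, let $M_\omega=\sum_j\omega_jZ_j$. The signs appear only in the analysis, and $M_\omega$ need not come from a basis.

**Lemma 3.7** *For uniformly random $\omega$, we have $\mathbb E\,\Psi(M_\omega M_\omega^{\mathsf T})\le(-1+5\kappa)r$.*

**Proof:** For a block $J$, let
$$X_J=\sum_{j\in J}\omega_jZ_j,\qquad E_J=\mathbb E\,X_JX_J^{\mathsf T}=\sum_{j\in J}Z_jZ_j^{\mathsf T}.$$
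The matrices $X_J$ are independent, and $X_J$ is supported on the $s$ columns in $J$. In particular, $M_\omega M_\omega^{\mathsf T}=\sum_JX_JX_J^{\mathsf T}$. By (G2), no set $S_i$ contains two nodes of a block. So the summands of $E_J$ have disjoint supports, and Lemma 3.6 gives $\sum_J\|E_J\|_F^2\le5\theta r$.

We start with the matrix $\sum_J\kappa E_J$. Its trace is at most $\kappa r$, so its value under $\Psi$ is at most $r\log(\tau+\kappa)$. We then replace $\kappa E_J$ by $X_JX_J^{\mathsf T}$, one block at a time.

Consider one step, and condition on the sum $H$ of the other terms. Put $R=(\tau I+H)^{-1}$ and $u=\operatorname{tr}(RE_J)/s$. Since $X_J$ has rank at most $s$, concavity of the logarithm gives
$$\mathbb E\,\Psi(H+X_JX_J^{\mathsf T})-\Psi(H)=\mathbb E\log\det(I+X_J^{\mathsf T}RX_J)\le s\log(1+u).$$
Since $\|R\|\le1/\tau$, we also have
$$\Psi(H+\kappa E_J)-\Psi(H)=\log\det(I+\kappa R^{1/2}E_JR^{1/2})\ge\kappa su-\frac{\kappa^2}{2\tau^2}\|E_J\|_F^2.$$
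Finally, $\log(1+u)-\kappa u\le\log(1/\kappa)-1+\kappa$. This is the inequality $\log x\le x-1$ at $x=\kappa(1+u)$.

Adding the changes over all $r/s$ blocks, we obtain
$$\frac1r\,\mathbb E\,\Psi(M_\omega M_\omega^{\mathsf T})\le\log\frac{\tau+\kappa}\kappa-1+\kappa+\frac{5\theta\kappa^2}{2\tau^2}\le-1+5\kappa.\qquad\square$$

### 3.4 Removing the Signs

**Lemma 3.8** *Let $C=K\big(1+2\sqrt{\Delta(T+K)}\big)^{4T+2}$. For every $\omega$ and every integer $1\le k\le\ell/(8T)$,*
$$\operatorname{tr}\big((M_\omega M_\omega^{\mathsf T})^k\big)=\operatorname{tr}\big((MM^{\mathsf T})^k\big)\le C^kr.$$

**Proof:** Form a graph $\Gamma^+$ by adding to $\Gamma$ one copy of $Q$ for each block, and joining every node to its hub by an edge called its *link*. Give weight $D^{-1/2}$ to the edges of $\Gamma$, weight $D^{-1}$ to the edges of the copies of $Q$, and weight 1 to links. Let $\bar A$ be the weighted adjacency matrix.

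We have $M_{iq}=\sum_jU_{ij}w_{ij}(q)$. Each nonzero term corresponds to a walk of length at most $2T+1$ in $\Gamma^+$. The walk follows a monotone path from $i$ to $j$, then the link of $j$, and then a monotone path to the hub of $q$. The absolute value of the term is at most the product of the weights along the walk.

A term of $\operatorname{tr}((MM^{\mathsf T})^k)$ is a product of $2k$ such terms, and their walks join into a closed walk of length at most $2k(2T+1)\le\ell$. Let $F$ be the set of edges of $\Gamma$ that it uses an odd number of times. The walk stays closed when each block is collapsed to a point together with its copy of $Q$. So $F$ has even total degree in every block, and by (G2) it has even degree at every node. Every link is therefore used an even number of times. Passing from $M$ to $M_\omega$ multiplies the term by $\omega_j$ once for each use of the link of $j$, so the term does not change. This proves the equality.

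The same argument shows that a cycle of $\Gamma^+$ of length at most $\ell$ contains no link. By the girth of $Q$, such a cycle lies in $\Gamma$, and (G1) applies to it.

For the inequality, note that $|M_{iq}|$ is at most the entry of $(I+\bar A)^{2T+1}$ indexed by $i$ and the hub of $q$. Each hub has $K$ positions, so
$$\operatorname{tr}\big((MM^{\mathsf T})^k\big)\le K^k\sum_{\text{nodes }i}\big((I+\bar A)^{2k(2T+1)}\big)_{ii}.\tag{4}$$
The $i$-th summand depends only on the subgraph induced by the ball of radius $k(2T+1)$ around $i$. Orient each edge of this subgraph toward the endpoint nearer to $i$, breaking ties arbitrarily.

If two edges leave the same vertex, then shortest paths from their heads to $i$ avoid that vertex. The two edges thus lie on a common cycle of length at most $2k(2T+1)+2\le\ell$. So they are edges of $\Gamma$ and share a variable at their common tail. Hence all out-degrees are at most $\Delta$.

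Let $O$ be the weighted adjacency matrix of this orientation. Each row has at most $\Delta$ nonzero entries, and each column has squared norm at most $T+K$. The Cauchy–Schwarz inequality gives $\|O\|^2\le\Delta(T+K)$. On the ball we have $\bar A=O+O^{\mathsf T}$. So each summand in (4) is at most $(1+2\sqrt{\Delta(T+K)})^{2k(2T+1)}$, as required. $\square$

Bounded moments determine $\Psi$ up to a small error. The proof of this standard fact is in Appendix B.

**Lemma 3.9** *There is a $k_0=k_0(C,\tau,\kappa)$ such that the following holds. If PSD $r\times r$ matrices $H,H'$ satisfy $\operatorname{tr}(H^k)=\operatorname{tr}((H')^k)\le C^kr$ for all $1\le k\le k_0$, then $|\Psi(H)-\Psi(H')|\le\kappa r$.*

**Proof of Theorem 1.1:** The constant $C$ does not depend on $\ell$ or $D$, so we may set $\ell=8Tk_0$. If the formula is unsatisfiable, Lemmas 3.7–3.9 show that every basis satisfies
$$\det(M)^2\le\exp\Psi(MM^{\mathsf T})\le e^{(-1+6\kappa)r}.$$
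If it is satisfiable, Lemma 3.5 gives $\mathrm{OPT}\ge e^{-6\theta r}\ge e^{-2\kappa r}$. Since $e^{1-8\kappa}>c$, a $c^r$-estimation distinguishes the two cases. As before, we can reject at once if the vectors do not span $\mathbb R^r$.

Choose $D=\Theta(N^\gamma)$, where $0<\gamma<1/4$ is small enough that all the quantities $D^{O(1)}$ above are at most $N^{1/4}$ for large $N$. Then $r=\Theta(N^{1-\gamma})$ and $n\le r2^{N^{1/4}}\le2^{\sqrt r}$, and the instance is built in time $2^{O(N^{1/4})}$. An estimation running in time $2^{r^{1+\gamma}}\cdot\mathrm{poly}$ would decide the formula in time $2^{O(N^{1-\gamma^2})}=2^{o(m)}$, contradicting ETH. $\square$

## 4 Conclusion

Under ETH, the base $e$ achieved by the geometric concave program of Nikolov and Singh cannot be lowered deterministically, even in time $r^{O(r)}\cdot\mathrm{poly}$. Under randomized Gap-ETH and for $d=r$, every base strictly between 1 and 2 has complexity $2^{\Theta(r^2)}$, up to polynomial factors.

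We have not determined the right power of $r$ for $2\le c<e$, and the constant $\gamma$ in our proof is very small. Does every base below $e$ require time $2^{\Omega(r^2)}$? One obstacle is Lemma 3.3, where a row of an $s\times s$ matrix serves as a fingerprint for only a small power of $s$ bits. A version with linearly many bits would be a natural first step. It is also open whether Theorem 1.1 holds for a single cardinality constraint.

## A Exhaustive Search over a Net

The following argument is in the spirit of coresets for extent measures [AHV04].

**Proof of Proposition 1.3:** Write $L$ as the Gram matrix of vectors in $\mathbb R^d$. For each part, equip the span of its vectors with the norm whose unit ball is $\operatorname{conv}(\pm P_i)$. Greedily choose a maximal subset $P_i'\subseteq P_i$ whose pairwise distances exceed $\varepsilon$. Comparing volumes gives $|P_i'|\le(3/\varepsilon)^d$. Each distance is the value of a linear program. The columns of $L$ satisfy the same linear relations as the vectors, so this program can be written with rational data.

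Every seminorm $\phi$ satisfies $\max_{P_i}\phi\le\max_{P_i'}\phi+\varepsilon\max_{P_i}\phi$. The volume spanned by $r$ vectors is a seminorm in each of them. So we can replace the vectors of an optimal basis, one at a time, by vectors from the corresponding sets $P_i'$, keeping at least a $1-\varepsilon$ fraction of the volume in each step. If $\mathrm{OPT}>0$, the final vectors are distinct and form a basis. It remains to try all of the at most $(3/\varepsilon)^{dr}$ choices. If $\mathrm{OPT}=0$, any basis will do. $\square$

## B Omitted Proofs

**The form of Theorem 3.1.** For any constant soundness, [MR10] gives a bipartite system with $m^{1+o(1)}$ constraints over a constant alphabet $\Sigma$. Start with soundness $\varepsilon/3$. The following two steps preserve satisfiability and increase the size by a constant factor.

First we make the graph regular. Replace each variable $v$ by copies $(v,i)$, one for each incident edge. On these copies place an explicit regular expander multigraph, of a fixed constant degree $d_0$, whose nontrivial normalized eigenvalues are at most $\lambda=\varepsilon/(6|\Sigma|)$ in absolute value. Suppose the edge $uv$ is the $i$-th at $u$ and the $j$-th at $v$. Impose its constraint between every expander neighbor of $(u,i)$ and every expander neighbor of $(v,j)$. The new constraint graph is $d_0^2$-regular.

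Given an assignment, compare the distribution of values on the expander neighbors of $(v,i)$ with the distribution on all copies of $v$. On average over $i$, their $\ell_1$ distance is at most $\lambda|\Sigma|$. Assigning each original variable the value of a random copy therefore shows that the soundness grows by at most $2\lambda|\Sigma|=\varepsilon/3$.

Next we remove parallel edges. Take a prime $p\ge\max\{d_0^2,(3|\Sigma|/\varepsilon)^2\}$, and give each edge $e$ an element $z_e\in\mathbb F_p$ so that parallel edges get distinct elements. Replace each variable by copies indexed by $\mathbb F_p^2$. For $e=uv$, impose its constraint between $(u,x,y)$ and $(v,x',y')$ whenever $y+y'=xx'+z_e$. The resulting graph is simple and regular. Each edge has been replaced by a $p$-regular bipartite graph with second singular value $\sqrt p$. By the expander mixing lemma, the soundness grows by at most $|\Sigma|/\sqrt p\le\varepsilon/3$. $\square$

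**Proof of Lemma 3.4:** We form the groups one at a time, and maintain the multigraph in which the earlier groups are contracted. Its degrees are $D^{O(1)}$, so its balls of radius $\ell$ have $D^{O(1)}$ vertices. All classes have equally many uncovered vertices. While this number exceeds $Tb$ times the bound on the ball size, we can greedily choose a new group whose vertices are at pairwise distance greater than $\ell$.

Suppose a set $F$ of at most $\ell$ edges has all degrees even after this group is contracted. Before the contraction, all its vertices of odd degree lie in the group. Every connected component of $F$ has an even number of such vertices, and any two of them in one component would be within distance $\ell$. Hence there are none. Undoing the contractions in reverse order proves the lemma. $\square$

**Proof of Lemma 3.9:** Let $\Lambda=2C$. For $\lambda\ge0$, put $y=(\tau+\lambda)/\Lambda$, so that $y\ge\tau/\Lambda$. Then
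$$\Big|\log y+\sum_{k=1}^{k_0-1}\frac{(1-y)^k}k\Big|=\Big|\int_1^y\frac{(1-v)^{k_0-1}}v\,dv\Big|\le\frac\Lambda\tau|1-y|^{k_0}\le\frac\Lambda\tau\Big(\big(1-\tfrac\tau\Lambda\big)^{k_0}+\big(\tfrac\lambda\Lambda\big)^{k_0}\Big).$$
Sum this over the eigenvalues of $H$, and separately over those of $H'$. The polynomial terms have the same sum for both matrices. Hence
$$|\Psi(H)-\Psi(H')|\le\frac{2\Lambda}\tau\Big(\big(1-\tfrac\tau\Lambda\big)^{k_0}+2^{-k_0}\Big)r,$$
which is at most $\kappa r$ when $k_0$ is large enough. $\square$
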